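# The Label Complexity of Measuring Fairness under Noisy Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hand labels are needed to measure a conditional fairness gap when the covariate is otherwise available only through a proxy classifier. A proxy with precision and recall $1-\gamma$ leaves an error of order $\gamma$. Without a proxy, a covariate with $k$ values requires about $k/\log k$ labels. We show that with the proxy, an unknown confusion matrix and $m$ random labels, the minimax error for small $\gamma$ is

$$\min\Big\{\gamma,\sqrt{\gamma/m}\Big\}+\sup_{j\ge2}\ \gamma^j\min\Big\{1,\frac{k^{1-1/j}}{\gamma m}\Big\},$$

up to constant factors in the error and in $\gamma$. The error therefore falls in steps, one power of $\gamma$ at a time. If the labeled records include the group and the prediction, no independence assumption is needed. If the proxy's errors do not depend on the group, the same rate holds even when the covariate and the group are never observed together. Choosing which records to label removes the dependence on $k$ exactly when the proxy's errors do not depend on the audited prediction. Finally, for every $\gamma<1/2$ the number of labels needed for a fixed accuracy is polynomially smaller than $k$, and the threshold $1/2$ cannot be improved in general.

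## 1 Introduction

Audits of machine learning systems often depend on other machine learning systems. An auditor of a toxicity model may want to compare demographic groups within each topic, while the topic of a comment is known only through a classifier. Prost et al. [15] asked how far such a measurement can be trusted. For one covariate class, they proved that precision and recall $1-\gamma$ give an error of at most $2\gamma$, and they observed that this is often too large to be useful. Their sharper bounds involve correlations that cannot be checked from the proxy data.

The natural remedy is to label some records by hand, and it faces two obstacles. Covariates such as topic take many values, so the confusion matrix may have far more entries than there are labels. Also, the records that can be labeled often carry no group information.

Let $y\in\{0,1\}$ be the audited prediction, $\ell\in\{0,1\}$ the group, and $v$ a covariate with $k$ classes. Our metric is the conditional statistical parity gap, averaged over classes:

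$$G=\sum_i \mathbb P[v=i]\,\big(\mathbb P[y=1\mid v=i,\ell=1]-\mathbb P[y=1\mid v=i,\ell=0]\big).$$

Restricting all data to records with a positive ground truth gives conditional equal opportunity. Reading $\ell$ as a treatment and $v$ as the confounder gives the average treatment effect.

As in [15], the auditor knows the law of $(\ell,y,\hat v)$, where $\hat v$ is the proxy. We assume precision and recall at least $1-\gamma$ in every class. *How accurately can $G$ be measured with $m$ additional hand labels?* The answer is given by

$$\Psi(\gamma)=\min\Big\{\gamma,\sqrt{\gamma/m}\Big\}+\sup_{j\ge2}\ \gamma^j\min\Big\{1,\frac{k^{1-1/j}}{\gamma m}\Big\}.$$

Our main result, Theorem 8.1, establishes the following minimax errors. Dependence in the first column is conditional on the true class.

| The proxy's errors may depend on | Random labels | Chosen labels |
|---|---|---|
| a variable missing from the labeled records | $\gamma$ | $\gamma$ |
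| only recorded variables, including $y$ | $\Psi$ | $\Psi$ |
| only recorded variables, excluding $y$ | $\Psi$ | $\min\{\gamma,\sqrt{\gamma/m}\}$ |

To read $\Psi$, think of $\gamma m$ as the number of proxy mistakes that the labels reveal. A budget independent of $k$ brings the error down to order $\gamma^2$. It stays there until about $k^{1/2}$ mistakes have been seen, and then falls to order $\gamma^3$. The next step comes at $k^{2/3}$ mistakes, and so on.

Sections 2 and 3 cover related work and notation. Section 4 gives two simple cases in which labels do not help. Section 5 constructs a polynomial-time estimator for random labels, Section 6 treats chosen labels, and Section 7 proves the lower bounds. Section 8 combines these results and extends them to weak proxies and to a finite amount of proxy data.

**Note.** An entry $\Psi$ in the table means that the error lies between $c\Psi(c\gamma)$ and $C\Psi(C\gamma)$, so the $j$-th term is determined up to a factor $C^j$. The constants are not optimized. The results describe how the cost of an audit scales and do not give numerical budgets.

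## 2 Related Work

**Evaluating fairness with proxies.** Prost et al. [15] bound the error of substituting a proxy covariate. Related work treats noisy outcomes [7], noisy groups [3, 6, 12, 22] and partial identification of causal effects under noisy covariates [9]. Awasthi et al. [2] propose active sampling when the group is uncertain. These papers do not determine the minimax number of labels.

**Correcting with labels.** Double sampling [19], prediction-powered inference [1] and its active versions [14, 23] correct a proxy-based estimate using a labeled sample. Inverting the confusion matrix identifies effects under nondifferential error [13]. For fixed $k$ these ideas give the rate $m^{-1/2}$, which corresponds to the first term of $\Psi$. The other terms describe what happens when most classes receive few labels or none.

**Covariates with many values.** Without a proxy, Zeng et al. [21] proved that the minimax error for $G$ from $n$ complete records is at least of order $n^{-1/2}+k/(n\log n)$ when $k\lesssim n\log n$. A matching estimator appears in [18].

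The closest precedent for our rate is due to Eden et al. [5]. They showed that constant-factor predictions of symbol frequencies reduce the cost of support estimation to $k^{1-\Theta(1/\log(1/\varepsilon))}$ samples. Their target is a sum of functions of directly sampled probabilities. Our class-level quantities may never be sampled, and they are coupled through the inverse of an unknown matrix. We also track the quality of the proxy, which locates the individual steps.

Estimating successive Taylor terms follows the theory of higher-order influence functions [17], and our lower bounds use moment matching as in [5, 11, 20]. The main additional ingredient is a variance bound, proved by integer rounding, that holds for every pattern of confusion between classes.

## 3 Notation and Preliminaries

Let $v,\hat v\in\{0,\dots,k-1\}$ with $k\ge2$. Write $a=(\ell,y)$, with values ordered $00,01,10,11$. The $\ell_1$ norm of a vector is $|\cdot|$. For $\xi\in\mathbb C^4$ put

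$$\varphi(\xi)=\frac{\xi_{11}}{\xi_{10}+\xi_{11}}-\frac{\xi_{01}}{\xi_{00}+\xi_{01}},\qquad \Phi(\xi)=\varphi(\xi)\sum_a\xi_a,\qquad \Phi(0)=0.$$

With $\mu_i=(\mathbb P[a,v=i])_a$ and $q_i=(\mathbb P[a,\hat v=i])_a$, the true and proxy gaps are

$$G=\sum_i\Phi(\mu_i),\qquad \hat G=\sum_i\Phi(q_i).$$

**The proxy.** Fix $\eta\in(0,1/4]$. Let $S\subseteq\{\ell,y\}$ be the variables on which the proxy's errors may depend, and let $z$ be the corresponding part of $a$. For $\gamma\in(0,1/2]$, the model $\mathcal P_S(\gamma)$ consists of the laws that satisfy:

1. *Overlap.* Each group has probability at least $\eta$ within each class of $v$ that has positive mass.
2. *Precision and recall.* For all $z$ and $i$,
$$\mathbb P[z,\,v=\hat v=i]\ge(1-\gamma)\max\{\mathbb P[z,v=i],\ \mathbb P[z,\hat v=i]\}.$$
3. *Error dependence.* $\hat v\perp a\mid v,z$.

Condition 3 is empty when $S=\{\ell,y\}$. For $S=\{\ell\}$ it is Case 2 of [15], and for $S=\emptyset$ it is nondifferential error.

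Call a nonnegative table $q$ *balanced* if each group holds at least a share $\eta/4$ of each $q_i$. The true table is balanced, because each group's mass in $q_i$ is at least $(1-\gamma)\eta|\mu_i|\ge(1-\gamma)^2\eta|q_i|$.

**The labels.** The auditor knows $q,S,\gamma,\eta$ and obtains $m\ge1$ labels. Let $O\subseteq\{\ell,y\}$ be the variables recorded with a label, and let $a_O$ be that part of $a$.

- A *random label* is an independent draw of $(a_O,\hat v,v)$.
- For a *chosen label*, the auditor names a value of $(a_O,\hat v)$ with positive probability and receives a fresh draw of $v$ given that value. The choice may be randomized and may depend on earlier answers.

Let $R^{\rm rand}$ and $R^{\rm ch}$ be the minimax root mean squared errors for $G$ over $\mathcal P_S(\gamma)$. By sampling from $q$, an auditor can simulate random labels from chosen ones, and can simulate a smaller $O$. So $R^{\rm ch}\le R^{\rm rand}$, and enlarging $O$ increases neither risk.

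Positive constants $c,C,\gamma_0$ depend only on $\eta$ unless stated otherwise, and may change from line to line.

## 4 Simple cases

We begin with two situations in which no number of labels identifies $G$. The proofs are in Appendix A.

### 4.1 Case 1: The errors depend on an unrecorded variable

**Theorem 4.1.** *Every law in $\mathcal P_S(\gamma)$ satisfies $|G-\hat G|\le C\gamma$. If $S\not\subseteq O$, then $R^{\rm ch}\ge\gamma/36$ for every $m$.*

In this case the linear dependence on $\gamma$ found in [15] holds for the best possible estimator.

### 4.2 Case 2: The proxy is right half of the time

**Theorem 4.2.** *If $\gamma=1/2$ and $S=O=\emptyset$, then $R^{\rm ch}\ge1/12$ for every $m$.*

### 4.3 Key take-aways

A general positive result needs $S\subseteq O$ and $\gamma<1/2$. We assume both in the next two sections.

## 5 Bounds based on random labels

We write $G$ as an analytic function of the probabilities of the proxy's mistakes, and estimate its Taylor terms one at a time.

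**Main equations.** Form a directed graph on the vertices $u=(z,i)$. Let $q(u)$ be $q_i$ with the entries incompatible with $z$ set to zero. Let the weight $w(u)$ be the sum of the entries of $q(u)$, and delete vertices of weight zero. For $i\ne i'$ there is an edge $e$ from $e^-=(z,i)$ to $e^+=(z,i')$, with

$$E(e)=\mathbb P[z,\ v=i,\ \hat v=i'].$$

A random label displays edge $e$ with probability $E(e)$, and displays no edge if the proxy is correct. For a complex vector $x$ indexed by edges, define

$$\|x\|=\max_u\frac1{w(u)}\max\Big\{\sum_{e^+=u}|x(e)|,\ \sum_{e^-=u}|x(e)|\Big\}.$$

For $x=E$, precision bounds the first sum by $\gamma w(u)$, and recall bounds the second by $\gamma w(u)/(1-\gamma)$. Hence $\|E\|\le2\gamma$.

Let $f(z,i)\in\mathbb R^4$ be the law of $a$ given $z$ and $v=i$. By Condition 3, the following equations hold at $x=E$:

$$w(u)f(u)+\sum_{e^+=u}x(e)\big(f(e^-)-f(u)\big)=q(u),\tag{1}$$

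$$\mu_i=\sum_{u=(z,i)}\Big(w(u)-\sum_{e^+=u}x(e)+\sum_{e^-=u}x(e)\Big)f(u).\tag{2}$$

Dividing (1) by $w(u)$ puts it in the form $(I+L)f=g$, where $g(u)=q(u)/w(u)$. At $x=E$, the operator $L$ has norm at most $2\gamma<1$ for the norm $\max_u|f(u)|$, so the solution is unique.

For general $(q,x)$, define $f$ and $\mu$ by (1) and (2), and set $F(q,x)=\sum_i\Phi(\mu_i)$. Then $F(q,0)=\hat G$ and $F(q,E)=G$.

### 5.1 Stability of the gap

**Lemma 5.1.** *Let $r=\eta/100$. Let $q^\circ$ be balanced, and define $\|\cdot\|$ using its weights $w^\circ$. Then $F$ is holomorphic near the set*

$$\{(q,x):\ |q_{ia}-q^\circ_{ia}|\le rq^\circ_{ia}\text{ for all }i,a,\quad \|x\|\le r\},$$

*and its first partial derivatives are bounded by $C$ on this set. Entries with $q^\circ_{ia}=0$ are held fixed.*

The bound does not depend on $k$ or on how rare any class is.

*Proof.* We have $|w(u)|\ge(1-r)w^\circ(u)$. So $L$ has operator norm at most $2r/(1-r)\le1/2$ for both of the norms $\max_u|f(u)|$ and $\sum_uw^\circ(u)|f(u)|$. Since $|g(u)|\le2$, the solution $f$ is holomorphic and $|f(u)|\le4$.

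Substituting (1) into (2) gives

$$\mu_i-q_i=\sum_{u=(z,i)}\Big(\sum_{e^-=u}x(e)f(e^-)-\sum_{e^+=u}x(e)f(e^-)\Big).$$

Thus $|\mu_i-q_i^\circ|\le9r|q_i^\circ|\le\eta|q_i^\circ|/8$. Both denominators of $\varphi(\mu_i)$ have modulus at least $\eta|q^\circ_i|/8$, and $|\mu_i|\le2|q_i^\circ|$. Hence $\Phi$ is holomorphic at $\mu_i$, with partial derivatives bounded by $C$.

Now differentiate (1) in one coordinate of $q$ or $x$. This gives $(I+L)\partial f=\zeta/w$ with $\sum_u|\zeta(u)|\le8$. Therefore $\sum_uw^\circ(u)|\partial f(u)|\le18$. By (2), $\sum_i|\partial\mu_i|\le2\cdot4+2\cdot18=44$. The chain rule completes the proof. ∎

### 5.2 A bound for every pattern of confusion

For the rest of this section we allow any directed multigraph with at most $K=4k$ vertices, positive weights with sum at most $2$, and edge probabilities with $\|E\|\le\rho$. In particular $|E|\le2\rho$. Write $\delta_e$ for the unit vector at $e$, and $w(e)=\min\{w(e^-),w(e^+)\}$.

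**Lemma 5.2.** *Let $T$ be a $d$-linear form with $|T(x_1,\dots,x_d)|\le\prod_p\|x_p\|$. For every $s>0$,*

$$\sum_{w(e_1),\dots,w(e_d)\ge s}E(e_1)\cdots E(e_d)\,|T(\delta_{e_1},\dots,\delta_{e_d})|^2\le(4\rho/s)^d.$$

Bounding the terms separately would give $(2\rho/s^2)^d$. Saving a factor $s$ in each argument is what produces the correct exponents.

*Proof.* Keep only the edges with $w(e)\ge s$. Consider the polytope of nonnegative edge vectors whose incoming and outgoing sums at each $u$ are at most $\lceil w(u)/s\rceil$. It contains $E/(\rho s)$. Its constraint matrix is the incidence matrix of a bipartite multigraph, with tails on one side and heads on the other. Such a matrix is totally unimodular, so the vertices of the polytope are integral [10].

Hence there is a random nonnegative integer vector $X$ with $\mathbb EX=E/(\rho s)$ and $\|X\|\le2/s$. Multiply its coordinates by independent fair signs to obtain $\xi$. The coordinates of $\xi$ are orthogonal, and integrality gives $\mathbb E\,\xi(e)^2\ge E(e)/(\rho s)$. For independent copies $\xi_1,\dots,\xi_d$,

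$$(2/s)^{2d}\ge\mathbb E|T(\xi_1,\dots,\xi_d)|^2\ge(\rho s)^{-d}\sum E(e_1)\cdots E(e_d)|T(\delta_{e_1},\dots,\delta_{e_d})|^2.\qquad∎$$

### 5.3 Estimating one Taylor term

Call $H$ *$M$-regular* if it is holomorphic near $\{\|x\|\le r/2\}$ and its first partial derivatives are bounded by $M$ there. By Lemma 5.1, $F(q,\cdot)$ is $C$-regular. Write the Taylor series of $H$ as $H(0)+\sum_{j\ge1}A_j(x,\dots,x)$, with each $A_j$ symmetric and $j$-linear.

Cauchy's estimate for $\partial H/\partial x(e)$ gives $j|A_j(\delta_e,x,\dots,x)|\le M(2\|x\|/r)^{j-1}$. By the polarization inequality [4], the norm of a symmetric $d$-linear form is at most $d^d/d!\le3^d$ times its norm on the diagonal. With $B=6/r$, we obtain

$$|A_j(x_1,\dots,x_j)|\le\frac MjB^{j-1}\,|x_1|\prod_{p=2}^j\|x_p\|.\tag{3}$$

In particular $|A_j(E,\dots,E)|\le M(B\rho)^j$.

**Theorem 5.3.** *Let $H$ be a known $M$-regular function, $\rho>0$ and $1\le j\le m$. From $m$ random labels, $A_j(E,\dots,E)$ can be estimated with root mean squared error at most $M(8B\rho)^j\Delta_j$, where*

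$$\Delta_j=\frac1{\sqrt{\rho m}}+\frac{K^{1-1/j}}{\rho m}.$$

*Proof.* Take $j$ disjoint blocks of $b=\lfloor m/j\rfloor\ge m/(2j)$ labels, and set

$$\tau=\frac{K^{-1/j}}{\rho b}.$$

Let $E'$ be $E$ restricted to the edges with $w(e)\ge\tau$. Let $\hat E_p$ be the empirical frequencies of those edges in block $p$. The estimator is

$$\hat A_j=A_j(\hat E_1,\dots,\hat E_j).$$

*Bias.* Its mean is $A_j(E',\dots,E')$. Every discarded edge touches a vertex of weight less than $\tau$, so $|E-E'|\le2\rho K\tau$. Replacing one argument at a time and using (3), the bias is at most $M(B\rho)^jK\tau$.

*Variance.* Substitute $\hat E_p=E'+Z_p$ and expand. The $Z_p$ are independent and centered, so the resulting terms are orthogonal. Every linear form $\lambda$ satisfies $\mathbb E|\lambda(Z_p)|^2\le b^{-1}\sum_eE'(e)|\lambda(\delta_e)|^2$. Applying this in each random argument gives

$$\operatorname{Var}\hat A_j\le\sum_{d=1}^j\binom jd\frac{V_d}{b^d},\qquad V_d=\sum_{e_1,\dots,e_d}\prod_{p=1}^dE'(e_p)\,\big|A_j(\delta_{e_1},\dots,\delta_{e_d},E',\dots,E')\big|^2.$$

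By (3), $V_1\le2\rho(M/j)^2(B\rho)^{2j-2}$. So the term $d=1$ is at most $2M^2(B\rho)^{2j}/(\rho m)$.

For $d\ge2$, symmetry lets us assume, at the cost of a factor $d$, that $e_1$ has the smallest weight. Fix $e_1=e$. By (3), the form in the next $d-1$ arguments has norm at most $(M/j)B^{j-1}\rho^{j-d}$. Lemma 5.2 with $s=w(e)$ yields

$$V_d\le d\,(M/j)^2B^{2j-2}\rho^{2j-2d}\sum_eE'(e)\big(4\rho/w(e)\big)^{d-1}.$$

Here $w(e)\ge\tau$, and

$$\sum_e\frac{E(e)}{w(e)}\le\sum_eE(e)\Big(\frac1{w(e^-)}+\frac1{w(e^+)}\Big)\le2\rho K.$$

Since $(\rho b\tau)^{-d}=K^{d/j}\le K$, it follows that

$$\frac{V_d}{b^d}\le M^2(B\rho)^{2j}\,4^dK\tau^2(\rho b\tau)^{-d}\le M^2(B\rho)^{2j}\,4^d(K\tau)^2.$$

The terms with $d\ge2$ therefore sum to at most $5^jM^2(B\rho)^{2j}(K\tau)^2$. The theorem follows from $K\tau\le2jK^{1-1/j}/(\rho m)$ and $2j(1+5^{j/2})\le8^j$. ∎

### 5.4 Summing the terms

**Theorem 5.4.** *If $H$ is a known $M$-regular function and $\gamma':=16B\rho\le1$, then $H(E)$ can be estimated with root mean squared error at most $CM\Psi(\gamma')$. In particular, if $S\subseteq O$ and $\gamma\le\gamma_0$, then $R^{\rm rand}\le C\Psi(C\gamma)$.*

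*Proof.* Let $J=1+\lfloor\log_2m\rfloor\le m$. Output $H(0)$ plus the sum of $\hat A_j$ over those $j\le J$ with $\Delta_j<1$. The Taylor series converges at $E$. Each order $j\le J$ contributes an error of at most

$$M2^{-j}(\gamma')^j\min\{1,\Delta_j\}\le CM2^{-j}\Psi(\gamma').$$

The orders above $J$ contribute at most $M\gamma'/m\le M\Psi(\gamma')$. Minkowski's inequality gives the first claim. For the second, take $H=F(q,\cdot)$ and $\rho=2\gamma$. ∎

For $H=F(q,\cdot)$ the estimator uses polynomially many arithmetic operations in $m$ and $k$. The polarization identity writes $\hat A_j$ as a combination of $2^j\le2m$ diagonal values. Each is a Taylor coefficient of $t\mapsto F(q,tx)$, which can be computed from (1) and (2) with truncated power series.

When $S=O=\{\ell,y\}$, Theorem 5.4 needs only unconditional precision and recall in each class. Use the classes as vertices, with weights $|q_i|$ and one parallel edge for each value of $a$. Then $\mu_i$ equals $q_i$ plus outgoing minus incoming mistakes, which is affine in $x$. For small $\gamma$ the table $q$ is still balanced, so the bounds on $\Phi$ in Lemma 5.1 give regularity.

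## 6 Alternate bounds based on chosen labels

An auditor who chooses labels can easily find the records wrongly placed in a class. The records missing from that class may be hidden in a much larger one. If $y\notin S$, the missing records change the size of the class but not its gap, so there is no need to search for them.

**Theorem 6.1.** *If $y\notin S$, $S\subseteq O$ and $\gamma\le\gamma_0$, then $R^{\rm ch}\le C\min\{\gamma,\sqrt{\gamma/m}\}$.*

The proof combines random-walk matrix inversion [8] with randomized truncation of a series [16].

*Proof. Step 1: one vertex.* A chosen label at $u=(z,i)$ returns a vertex $u'=(z,v)$. We have $\mathbb P[u'\ne u]\le\gamma$ and, at $x=E$, $(Lh)(u)=\mathbb E[h(u')-h(u)]$ for every function $h$.

Start from $(u_0,\sigma_0)=(u,1)$. At step $d$, label $u_{d-1}$ and receive $u'$. Stop if $u'=u_{d-1}$. Otherwise complete the step by setting $(u_d,\sigma_d)$ to $(u',-2\sigma_{d-1})$ or $(u_{d-1},2\sigma_{d-1})$, with equal probability. The number $D$ of completed steps satisfies $\mathbb P[D\ge d]\le\gamma^d$. By induction,

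$$\mathbb E\big[\sigma_dh(u_d)\mathbf 1\{D\ge d\}\big]=((-L)^dh)(u).$$

So $W(u)=\sum_{d=1}^D\sigma_dg(u_d)$ has mean $f(u)-g(u)$. For $\gamma\le1/8$,

$$\mathbb E|W(u)|^2\le\sum_{d\ge1}4^{d+1}\gamma^d\le32\gamma.$$

*Step 2: one class.* Put $f_i=\sum_zf(z,i)$ and $g_i=\sum_zg(z,i)$. Rescaling both entries of one group does not change $\varphi$. As $y\notin S$, this gives $\varphi(f_i)=\varphi(\mu_i)$ and $\varphi(g_i)=\varphi(q_i)$.

The denominators of $\varphi(g_i)$ are at least $\eta/4$, and $|g_i|\le2$. So the $d$-linear Taylor form $T_{i,d}$ of $\varphi$ at $g_i$ has norm at most $C^d$. Since $|f_i-g_i|\le C\gamma$, the series converges at $f_i$.

Draw $N$ with $\mathbb P[N=d]=2^{-d}$ for $d\ge1$. Let $Y_i$ be $2^NT_{i,N}$ evaluated at $N$ independent copies of $\sum_zW(z,i)$. Then

$$\mathbb EY_i=\varphi(\mu_i)-\varphi(q_i),\qquad \mathbb EY_i^2\le\sum_{d\ge1}(C\gamma)^d\le 2C\gamma.$$

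*Step 3: averaging.* In one round, simulate a random label $(\hat v,v)$ and compute $\varphi(q_v)-\varphi(q_{\hat v})+Y_v$. This has mean $G-\hat G$ and second moment at most $C\gamma$. The number of labels used in a round has bounded second moment.

Add to $\hat G$ the average of $\lfloor cm\rfloor$ independent rounds. If the budget runs out, output $\hat G$ instead. For small $c$, Chebyshev's inequality bounds the probability of this by $C/m$. By Theorem 4.1, the mean squared error is at most $C\gamma/m+C\gamma^2/m$. If $cm<1$ or $m<1/\gamma$, simply output $\hat G$. ∎

## 7 Lower bounds

We now show that every term of $\Psi$ is necessary, even when $O=\{\ell,y\}$.

### 7.1 Two families of distributions

Let $\kappa=k-1$, $0<s\le1/(2\kappa)$ and $t\in[0,\gamma/2]^\kappa$. Each family has one large class $0$ and small classes $i=1,\dots,\kappa$. The table lists the vectors $(\mathbb P[a,v,\hat v])_a$. All other pairs $(v,\hat v)$ have probability zero.

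| | Family I | Family II |
|---|---|---|
| $\alpha$ | $(\frac38,\frac38,\frac14,0)$ | $(0,\frac12,0,\frac12)$ |
| $\beta$ | $(\frac14,\frac14,\frac14,\frac14)$ | $(0,\frac14,\frac12,\frac14)$ |
| $v=0,\ \hat v=0$ | $(1-\kappa s)\alpha$ | $(1-\kappa s-s\sum_it_i)\alpha$ |
| $v=0,\ \hat v=i$ | $st_i\alpha$ | $0$ |
| $v=i,\ \hat v=0$ | $0$ | $st_i\alpha$ |
| $v=i,\ \hat v=i$ | $s(\beta-t_i\alpha)$ | $s\beta$ |

In both families $q_0=(1-\kappa s)\alpha$ and $q_i=s\beta$, so $q$ reveals nothing about $t$. Overlap holds with constant $1/4$. On each slice $a$, precision and recall are at least $1-2t_i$ in class $i$ and at least $1-\gamma/2$ in class $0$.

Family I satisfies $\hat v\perp a\mid v$, so it lies in every $\mathcal P_S(\gamma)$. Family II satisfies $\hat v\perp\ell\mid v,y$, so it lies in $\mathcal P_S(\gamma)$ whenever $y\in S$. Substituting into $\Phi$ gives

$$G=\text{const}+s\sum_{i=1}^\kappa h(t_i),\qquad h(t)=-\frac1{2-t}\ \text{ (I)},\qquad h(t)=\frac1{3+2t}\ \text{ (II)}.\tag{4}$$

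On $[0,1/4]$ both functions satisfy $|h'|\le1$. For $j\ge1$, the derivative $h^{(j)}$ has constant sign and $|h^{(j)}|\ge j!\,2^{-j-2}$.

### 7.2 The bounds

**Theorem 7.1.** *Let $\gamma\le1/2$. For all $S$ and $O$,*

$$R^{\rm ch}\ge c\min\{\gamma,\sqrt{\gamma/m}\},\qquad R^{\rm rand}\ge c\,\Psi(\gamma/24).$$

*If $y\in S$, then also $R^{\rm ch}\ge c\,\Psi(\gamma/24)$.*

*Proof. The first-order term.* Use Family I with a single small class and $s=1/2$, leaving the other classes empty. Compare $t=\gamma/4$ with $t=\gamma/4+\delta$, where $\delta=\frac18\min\{\gamma,\sqrt{\gamma/m}\}$. The gaps differ by at least $\delta/8$.

Each answer is either deterministic or Bernoulli with parameter $t$ or $3t/2$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, each label contributes at most $8\delta^2/\gamma$. By the chain rule the total is at most $1/8$. Le Cam's two-point bound proves the first claim.

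*Priors for order $j\ge2$.* Use Family I for random labels and Family II for chosen labels. Set

$$s=\min\Big\{\frac1{2\kappa},\ \frac{\kappa^{-1/j}}{4\gamma m}\Big\},\qquad \sigma=\frac\gamma{2j}.$$

Let $\nu_0$ put mass $2^{1-j}\binom jp$ at $p\sigma$ for even $p\in\{0,\dots,j\}$, and let $\nu_1$ do the same for odd $p$. For any smooth scalar or vector function $\psi$, the formula for a $j$-th finite difference gives

$$\int\psi\,d(\nu_0-\nu_1)=(-1)^j2^{1-j}\int_{[0,\sigma]^j}\psi^{(j)}(x_1+\dots+x_j)\,dx.\tag{5}$$

Under the first prior the $t_i$ are independent draws from $\nu_0$, and under the second from $\nu_1$.

*The priors are hard to distinguish.* The law of each answer is affine in $t$, and its derivative in $t_i$ has $\ell_1$ norm at most $4s$. Indeed, the norm is $2s$ for a random label in Family I, and at most $2s/(1-\kappa s)$ for any chosen label in Family II.

Let $Q_t$ be the law of the whole transcript. It is a product of $m$ answer probabilities and of factors that do not depend on $t$. The product rule writes $\partial_{t_i}^jQ_t$ as a sum of at most $m^j$ terms, each with $j$ distinct factors differentiated once. Summing over the rounds from last to first bounds the $\ell_1$ norm of each term by $(4s)^j$.

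Switch the prior one coordinate at a time and apply (5). The total variation distance between the two transcript laws is at most

$$\tfrac12\,\kappa\,2^{1-j}\sigma^j(4sm)^j\le\kappa(\gamma sm)^j\le\tfrac1{16}.$$

*The gaps are separated.* By (4), (5) and $j!\ge(j/3)^j$, the prior means of $G$ differ by at least

$$\Lambda=\frac{\kappa s}2\Big(\frac\gamma{24}\Big)^j.$$

This is at least a constant times the $j$-th term of $\Psi(\gamma/24)$. Under each prior, the standard deviation of $G$ is at most $s\gamma\sqrt\kappa/4$.

Suppose $\Lambda\ge4s\gamma\sqrt\kappa$. Then $G$ is within $\Lambda/4$ of its prior mean with probability at least $15/16$. Any estimator gives a test that selects the nearer prior mean, and the two error probabilities of this test sum to at least $15/16$. So under one prior the estimator errs by at least $\Lambda/4$ with probability at least $13/32$. Its risk is at least $\Lambda/8$.

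Otherwise $\Lambda<4s\gamma\sqrt\kappa\le4\gamma\sqrt s\le4\min\{\gamma,\sqrt{\gamma/m}\}$, and the first-order bound already gives risk at least $c\Lambda$. ∎

The same argument shows that precision and recall are both needed. Let the $t_i$ range over $[0,1/4]$, and take $\sigma=1/(4j)$ and $s=\gamma/\kappa$. Family I still has recall $1-\gamma$, and Family II still has precision $1-\gamma$. For large $k$ and $\gamma m\le\kappa^{1-1/j}/2$, the risk with random labels is then at least $c\,48^{-j}\gamma$. With only one of the two guarantees, the error at these budgets stays linear in $\gamma$.

## 8 Synthesis: The minimax rate

**Theorem 8.1.** *There are $c,C,\gamma_0>0$, depending only on $\eta$, such that the following hold for all $k\ge2$, $m\ge1$ and $0<\gamma\le\gamma_0$.*

1. *If $S\not\subseteq O$, then $c\gamma\le R^{\rm ch}\le R^{\rm rand}\le C\gamma$.*
2. *If $S\subseteq O$, then $c\Psi(c\gamma)\le R^{\rm rand}\le C\Psi(C\gamma)$.*
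3. *If $S\subseteq O$ and $y\in S$, then $c\Psi(c\gamma)\le R^{\rm ch}\le C\Psi(C\gamma)$.*
4. *If $S\subseteq O$ and $y\notin S$, then $R^{\rm ch}$ is within constant factors of $\min\{\gamma,\sqrt{\gamma/m}\}$.*

Part 2 gives the same rate for all four choices of $S$. With random labels, recording the group and knowing that the proxy's errors do not depend on it are therefore interchangeable. Either one suffices, and having both does not improve the rate.

*Proof.* Part 1 is Theorem 4.1. The remaining upper bounds are Theorems 5.4 and 6.1, and the lower bounds are Theorem 7.1. ∎

Let $m^*(\varepsilon)$ be the smallest $m$ with $R^{\rm rand}\le\varepsilon$.

**Corollary 8.2.** *There are constants $c_1,C_1$ with the following property. If $S\subseteq O$, $j\ge1$ and $(C_1\gamma)^{j+1}\le\varepsilon\le(c_1\gamma)^j$, then $m^*(\varepsilon)$ is within a factor $C^j$ of*

$$\frac\gamma{\varepsilon^2}+\max_{2\le d\le j}\frac{\gamma^{d-1}k^{1-1/d}}\varepsilon,$$

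*where an empty maximum is zero. In particular, $m^*(\varepsilon)=\Theta(k^{1-1/j})$ as $k\to\infty$.*

For each $j$, this range of $\varepsilon$ is nonempty once $\gamma$ is small enough.

*Proof.* In the upper bound of Part 2, the orders above $j$ contribute at most $\varepsilon/3$ when $C_1$ is large. A budget of $C^j$ times the displayed quantity does the same for the first term and for the orders $2,\dots,j$. In the lower bound, $c(c\gamma)^d>\varepsilon$ for all $d\le j$ when $c_1$ is small. So in each of the first $j$ terms, the expression involving $m$ must contribute at most $\varepsilon$. ∎

The last two results remove the assumptions that $\gamma$ is small and that $q$ is known. They are proved in Appendix B.

**Theorem 8.3.** *Fix any $\gamma\in(0,1/2)$ and let $S\subseteq O$. For all sufficiently small $\varepsilon$ and all $k\ge2$,*

$$k^{1-C/\log(1/\varepsilon)}\le m^*(\varepsilon)\le\varepsilon^{-C}\,k^{1-c/\log(1/\varepsilon)},$$

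*with constants depending on $\eta$ and $\gamma$.*

By Theorem 4.2, the upper bound fails in general at $\gamma=1/2$.

**Theorem 8.4.** *Let $S\subseteq O$ and $\gamma\le\gamma_0$. Suppose that, in place of $q$, the auditor has $n\ge2$ independent draws of $(\ell,y,\hat v)$, independent of the $m$ random labels. Then $G$ can be estimated with root mean squared error at most*

$$C\Big(\Psi(C\gamma)+\frac1{\sqrt n}+\frac{k\log n}n\Big).$$

When $m\le n$ and $k\lesssim n\log n$, the lower bound of [21] shows that the two added terms are necessary up to a factor $\log^2n$, even for a perfect proxy.

## 9 Conclusion

The error caused by a proxy covariate is linear in its error rate until the auditor collects labels that record the variables on which those errors depend. Random labels then remove one power of the error rate at a time, at the thresholds $\gamma m\approx k^{1-1/j}$. A fixed accuracy can be reached with far fewer labels than classes, and without observing the covariate together with the group if the errors do not depend on the group. Choosing the labels removes the dependence on $k$ exactly when the errors do not depend on the prediction.

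Two questions remain open: the exact constant multiplying $\gamma$ inside $\Psi$, and the exact logarithmic factor in Theorem 8.4.

## A Proofs from Section 4

**Proof of Theorem 4.1.** The function $\Phi$ has bounded partial derivatives on the convex cone of nonnegative vectors in which each group has share at least $\eta/4$. This cone contains every $\mu_i$ and $q_i$. Hence

$$|G-\hat G|\le C\sum_i|\mu_i-q_i|\le2C\,\mathbb P[v\ne\hat v]\le2C\gamma.$$

For the lower bound, let $X$ be a variable in $S\setminus O$, and let $X'$ be the other of $\ell,y$. Take $\hat v$ uniform on $\{0,1\}$. Let $X'$ be Bernoulli$(1/3)$ given $\hat v=0$ and Bernoulli$(1/2)$ given $\hat v=1$. Let $X$ be a fair coin independent of both.

Set $v=\hat v$, except on a fraction $t=\gamma/2$ of the event $\{X=1,\hat v=1\}$, where $v=0$. Select that fraction so that $X'$ is Bernoulli$(1/3)$ on it. Then $\hat v\perp X'\mid v,X$, overlap holds, and precision and recall are at least $1-4t/3$ on every slice $a$. So this law is in $\mathcal P_S(\gamma)$.

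Class $0$ has gap zero. Class $1$ has mass $(2-t)/4\ge1/3$, and its gap is

$$\frac{t}{6(1-t)}\quad\text{if }X=\ell,\qquad \frac t{6(1-t/3)(1-2t/3)}\quad\text{if }X=y.$$

Thus $G\ge\gamma/36$. Replacing $X$ by $1-X$ keeps the law in the model and negates $G$. It changes neither $q$ nor the law of $(X',\hat v,v)$, so the auditor cannot distinguish the two laws. ∎

**Proof of Theorem 4.2.** Let $v$ be a fair coin, and let $\hat v$ be a fair coin independent of $(a,v)$. In the first law, $a$ is uniform in both classes. In the second, its conditional laws are $(\frac18,\frac18,\frac14,\frac12)$ and $(\frac38,\frac38,\frac14,0)$. Both laws lie in $\mathcal P_\emptyset(1/2)$, and they share $q$ and the law of $(\hat v,v)$. Their gaps are $0$ and $-1/6$. ∎

## B Proofs from Section 8

**Proof of Theorem 8.3.** For the lower bound, take the largest $j$ with $c(\gamma/24)^j>\varepsilon$, where $c$ is from Theorem 7.1. Then $j$ is of order $\log(1/\varepsilon)$, and $R^{\rm rand}\le\varepsilon$ forces $m\ge k^{1-1/j}$.

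For the upper bound, we first replace $\Phi$ by a polynomial. Each denominator $\xi$ of the true $\varphi(\mu_i)$ satisfies $\xi/(2|q_i|)\in[\eta/4,1]$. In the definition of $F(q,\cdot)$, replace $1/\xi$ by

$$\frac1{2|q_i|}\sum_{d=0}^{D-1}\Big(1-\frac\xi{2|q_i|}\Big)^d.$$

This gives $H(x)=\sum_i|q_i|\,\Pi(\mu_i(x)/|q_i|)$, where $\Pi$ is a polynomial of degree at most $D+1$ whose coefficients have absolute sum at most $C^D$. Moreover $|H(E)-G|\le2(1-\eta/4)^D$. The bounds on $\mu_i$ and $\partial\mu_i$ in the proof of Lemma 5.1 show that $H$ is $C^D$-regular.

Fix $\lambda$ with $1<\lambda<1/(2\gamma)$. At $x=tE$ with complex $|t|\le\lambda$, the operator $L$ has norm at most $2\gamma\lambda<1$ for the maximum norm. So $|\mu_i(tE)|\le C|q_i|$, and $t\mapsto H(tE)$ is holomorphic and bounded by $C^D$ on this disk. Cauchy's estimate gives $|A_j(E,\dots,E)|\le C^D\lambda^{-j}$.

Choose $D$ and then $J$, both of order $\log(1/\varepsilon)$, so that $H(0)+\sum_{j\le J}A_j(E,\dots,E)$ is within $\varepsilon/2$ of $G$. Theorem 5.3 holds for every $\rho$, so this sum can be estimated with error at most

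$$C^{D+J}\big(m^{-1/2}+k^{1-1/J}/m\big).$$

This is at most $\varepsilon/2$ once $m\ge\varepsilon^{-C}k^{1-1/J}$. ∎

**Proof of Theorem 8.4.** Let $\theta=C_2(\log n)/n$ for a large constant $C_2$. If $4k\theta>1/2$, output zero. Otherwise let $q^\circ=q+\theta$ entrywise.

For $0<t\le1$, the table $q+t\theta$ is balanced, and $\|E\|\le2\gamma\le r$ in its norm. Applying Lemma 5.1 along this segment, with continuity at $t=0$, gives $|F(q^\circ,E)-G|\le Ck\theta$.

Split the $n$ records into two halves. Let $\tilde q$ and $\bar q$ be their empirical tables, each with $\theta$ added entrywise. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all entries of both tables are within a factor $1\pm r/10$ of those of $q^\circ$. We clip the final output to $[-1,1]$, so the complementary event contributes at most $2/\sqrt n$. Define

$$H(x)=F(\tilde q,x)+\nabla_qF(\tilde q,x)\cdot(\bar q-\tilde q).$$

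On the good event, Lemma 5.1 and Cauchy's estimate along $\tilde q+t(\bar q-\tilde q)$, $|t|\le1$, show that $H$ is $C$-regular for the weights of $\tilde q$. These weights sum to at most $3/2$, and $\|E\|\le4\gamma$ in their norm. Conditionally on the $n$ records, Theorem 5.4 estimates $H(E)$ with error at most $C\Psi(C\gamma)$.

It remains to compare $H(E)$ with $F(q^\circ,E)$. Their difference is

$$\nabla_qF(\tilde q,E)\cdot(\bar q-q^\circ)+\Big[F(\tilde q,E)+\nabla_qF(\tilde q,E)\cdot(q^\circ-\tilde q)-F(q^\circ,E)\Big].$$

Given a good $\tilde q$, the first term is a centered average of bounded independent variables. Its root mean square is at most $C/\sqrt n$.

For the bracket, index the table entries by $p$ and put $\xi=q^\circ-\tilde q$. On the segment between these two tables, Cauchy's estimate for $\partial_pF$ gives $\sum_{p'}|\partial_p\partial_{p'}F|\,q^\circ_{p'}\le C$. Together with

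$$2|\xi_p\xi_{p'}|\le\xi_p^2\,q^\circ_{p'}/q^\circ_p+\xi_{p'}^2\,q^\circ_p/q^\circ_{p'},$$

Taylor's theorem bounds the bracket by $C\sum_p\xi_p^2/q^\circ_p$. The binomial fourth moment gives $(\mathbb E\xi_p^4)^{1/2}\le C(q_p/n+1/n^2)\le Cq^\circ_p/n$. By Minkowski's inequality, the bracket contributes at most $Ck/n$. ∎
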